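# Exponents Six, Five and Four for the Partial Variance Reduced Penalty Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the best worst-case sample complexity that polynomial parameter schedules can give the stochastic quadratic penalty method of Guo and of Curtis, Guo and Robinson. The problems are smooth and nonconvex, with stochastic equality and inequality constraints, bounded gradients, bounded variances and mean-square Lipschitz constraint samples. Under the usual regularity condition, the complexity is $\epsilon^{-6}$ with the classical penalty multiplier and $\epsilon^{-5}$ with the multiplier that the method already computes. No other multiplier does better, and the obstruction is one redundant affine inequality. If the Jacobian has uniformly full row rank, another schedule attains $\epsilon^{-4}$, although neither of those two multipliers can certify this. The upper bounds require the product of the initial step size and penalty parameter to be small. The lower bounds concern this method only.

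**Contents**

1. Introduction, notations and algorithm
2. Analysis: assumptions; comparison with other works; worst-case complexity; complexity under strong LICQ; lower bounds

A. A scalar recursion

## 1 Introduction, notations and algorithm

### 1.1 Introduction

Let $\mathcal E$ and $\mathcal I$ partition $\{1,\dots,m\}$. The problem is

$$
\begin{aligned}
\min_{x\in\mathbb R^n}\ & f(x)=\mathbb E[\bar f(x,\xi^f)]\\
\text{s.t. }& c_i(x)=0\ \ (i\in\mathcal E),\qquad c_j(x)\le 0\ \ (j\in\mathcal I),
\end{aligned}\tag{1}
$$

where $c(x)=\mathbb E[\bar c(x,\xi^c)]$ has Jacobian $J(x)\in\mathbb R^{m\times n}$. Let $\mathcal P$ be the projection onto the multiplier cone $\mathcal D=\{\lambda:\lambda_j\ge0\text{ for }j\in\mathcal I\}$. The constraint violation is $\phi(x)=\|\mathcal P(c(x))\|$.

The method of [1, 2] takes stochastic gradient steps on $f+\frac{\rho_k}{2}\phi^2$. It applies variance reduction only to its estimate $C_k$ of $c(x_k)$. Its step sizes, penalty parameters and averaging weights follow a *schedule*

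$$
\eta_k=\eta_1k^{-r_\eta},\qquad \rho_k=\rho_1k^{r_\rho},\qquad \omega_{k+1}=\omega_1k^{r_\omega},\tag{2}
$$

where $\eta_1,\rho_1>0$, $\omega_1\in(0,1]$ and $r_\eta,r_\rho\ge0\ge r_\omega$ do not depend on the iteration limit $K$. Define the residuals

$$
R_0(x,\lambda)=\|\nabla f(x)+J(x)^T\lambda\|+\phi(x),\qquad R(x,\lambda)=R_0(x,\lambda)+\sum_{i=1}^m|\lambda_ic_i(x)|.
$$

**Definition 1.** A random point $x$ is *$\epsilon$-stationary* if $\mathbb E R(x,\lambda)\le\epsilon$ for some random $\lambda\in\mathcal D$.

Our upper bounds are for $R$, and our lower bounds are for the smaller residual $R_0$. They therefore cover the definitions in both [1] and [2].

In [1], the exponents $(r_\eta,r_\rho,r_\omega)=(\frac23,\frac16,-\frac23)$ come from a linear program that optimizes an upper bound, and they give $\tilde{\mathcal O}(\epsilon^{-6})$ samples. That bound uses the multiplier $\rho_k\mathcal P(c(x_k))$, whereas the definition allows any multiplier. We ask: **does the exponent six belong to the iterates, to the multiplier, or only to the proof?**

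It belongs to the multiplier. Table 1 gives the answer under Assumptions 1–4 below.

| multiplier | regularity (Assumption 5) | strong LICQ (Assumption 6) |
|---|---|---|
| penalty multiplier $\rho_k\mathcal P(c(x_k))$ | 6 | 6 |
| tracked multiplier $\rho_k\mathcal P(C_k)$ | 5 | 5 |
| best multiplier | **5** | **4** |

*Table 1.* An entry $q$ means that some schedule has worst-case expected residual $\mathcal O(K^{-1/q}\sqrt{\log K})$, and every schedule has worst-case expected residual $\Omega(K^{-1/q})$. The best sample complexity is thus $\tilde\Theta(\epsilon^{-q})$. The upper exponent in the first row is that of [1, 2].

The last row separates the two constraint qualifications. Under strong LICQ, an error in $C_k$ amounts to a small displacement of $x_k$, and a change of variables removes it. With a redundant inequality, the same error shifts multiplier weight between nearly parallel constraints. This pushes the iterate along the feasible set.

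### 1.2 Algorithm and Notations

**Algorithm 1** (from [1, 2]). All samples are independent, and $\xi^J_k,\xi^c_k$ have the law of $\xi^c$.

1. Given $x_1$, set $C_1=\bar c(x_1,\xi_1^c)$. Throughout, $\lambda_k:=\rho_k\mathcal P(C_k)$.
2. For $k=1,\dots,K-1$, compute
$$
\begin{aligned}
x_{k+1}&=x_k-\eta_k\big(\nabla\bar f(x_k,\xi_k^f)+\nabla\bar c(x_k,\xi_k^J)^T\lambda_k\big),\\
C_{k+1}&=\bar c(x_{k+1},\xi_{k+1}^c)+(1-\omega_{k+1})\big(C_k-\bar c(x_k,\xi_{k+1}^c)\big).
\end{aligned}
$$
3. Return $x_{\hat K}$, with $\hat K$ uniform on $\{1,\dots,K\}$.

**Notations.** We write

$$
\begin{gathered}
e_k=C_k-c(x_k),\qquad p_k=\|\mathcal P(C_k)\|,\qquad \ell_k=1+\|\lambda_k\|,\\
d_k=\nabla f(x_k)+J(x_k)^T\lambda_k,\qquad \gamma_k=\eta_k\rho_k .
\end{gathered}
$$

The expectation $\mathbb E_k$ is conditional on the samples used to compute $(x_k,C_k)$. In one-step estimates we drop the index $k$, put $\omega=\omega_{k+1}$, and write $\Delta$ for the increment from $k$ to $k+1$. The Huber function is $H(s)=s^2/2$ for $|s|\le1$ and $H(s)=|s|-1/2$ otherwise. We put $s_\pm=\max\{\pm s,0\}$.

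The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $\mathcal O$ hide constants that depend only on the schedule and on the numbers $\kappa,\sigma$ below. We take $K\ge2$.

## 2 Analysis

### 2.1 Assumptions

Fix $\kappa\ge4$ and $\sigma\in(0,1]$. The following conditions are imposed for all $x,x'\in\mathbb R^n$.

**Assumption 1.** The maps $\nabla f$, $J$ and $\nabla(\frac12\phi^2)=J^T\mathcal P(c)$ are $\kappa$-Lipschitz.

**Assumption 2.** $\|\nabla f(x)\|\le\kappa$, $\ \phi(x_1)\le\kappa$, and $f(x)+\kappa\phi(x)\ge f(x_1)-\kappa$.

**Assumption 3.** The samples $\nabla\bar f$, $\nabla\bar c$ and $\bar c$ are unbiased, and each has mean-square error at most $\kappa^2$.

**Assumption 4.** $\mathbb E\|\bar c(x,\xi^c)-\bar c(x',\xi^c)\|^2\le\kappa^2\|x-x'\|^2$. In particular, $\|J(x)\|\le\kappa$.

**Assumption 5** (regularity). $\|J(x)^T\mathcal P(c(x))\|\ge\sigma\phi(x)$.

**Assumption 6** (strong LICQ). $J(x)J(x)^T\succeq\sigma^2I$.

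Let $\mathfrak R$ be the class of problems satisfying Assumptions 1–5. Let $\mathfrak L\subset\mathfrak R$ be the subclass that also satisfies Assumption 6. That assumption involves all constraints, whether active or not.

**Remark 1.** In [1], the third Lipschitz condition in Assumption 1 is derived from a bound on $\|c\|$. We assume it directly, because a bound on all of $\mathbb R^n$ is compatible with Assumption 5 only when every point is feasible. Indeed, gradient ascent on $\phi$ from an infeasible point increases $\phi$ forever at rate at least $\sigma^2$.

### 2.2 Comparison with other works

| | stochastic constraints | mean-square Lipschitz derivatives | complexity |
|---|---|---|---|
| [3], [4] | equality | required | $\tilde{\mathcal O}(\epsilon^{-5})$ |
| Fletcher-type method, see [2, §1.2] | equality, strong LICQ, Lipschitz Hessians | required | $\mathcal O(\epsilon^{-3})$ |
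| [5] | linear equality | no | $\mathcal O(\epsilon^{-4})$ |
| [6] | inequality | no | $\mathcal O(\epsilon^{-7})$ |
| [7] | weakly convex inequality | no | $\mathcal O(\epsilon^{-6})$ |
| [8] | inequality | no | $\mathcal O(\epsilon^{-5})$ |
| [1], [2] | both | no | $\tilde{\mathcal O}(\epsilon^{-6})$ |
| Algorithm 1 on $\mathfrak R$ | both | no | $\tilde\Theta(\epsilon^{-5})$ |
| Algorithm 1 on $\mathfrak L$ | both, strong LICQ | no | $\tilde\Theta(\epsilon^{-4})$ |

*Table 2.* Total sample complexities. The stationarity measures and the remaining assumptions differ between rows.

The exponent five was reached in [8] by a different method, which uses momentum and a smoothed hinge penalty. The exponent four is the optimal one for unconstrained problems with bounded variance [9]. We know of no earlier published bound with that exponent for nonlinear stochastic constraints without mean-square Lipschitz derivatives. We also know of no earlier lower bound for Algorithm 1.

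The estimator $C_k$ is of the type introduced in [10]. Lemma 2 adapts the coupled induction of [1]. Section 2.4 builds on the Moreau envelope technique of [11], which was used for linear constraints in [5], and on the idea of analyzing perturbed iterates [12]. The additions here are a displacement that absorbs the tracking error and a state-dependent weight in the envelope. The weight is what makes second moments sufficient.

### 2.3 Worst-case complexity

We use three choices of $(r_\eta,r_\rho,r_\omega)$:

$$
\mathsf S_6=(\tfrac23,\tfrac16,-\tfrac23),\qquad \mathsf S_5=(\tfrac35,\tfrac15,-\tfrac45),\qquad \mathsf S_4=(\tfrac12,\tfrac14,-\tfrac12).\tag{3}
$$

Each satisfies $\gamma_k\to0$, $k\gamma_k\to\infty$, $k\omega_{k+1}\to\infty$ and $\omega_{k+1}\lesssim\eta_k\lesssim\rho_k^{-2}$.

**Lemma 1.** Let Assumptions 1–4 hold, use exponents from (3), and put $\delta=\eta^2(\ell^2+\|e\|^2)$.

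(1) We have $\mathbb E_k\Delta x=-\eta d$ and $\Delta e=-\omega e+v$, where $v$ has mean zero given $x_{k+1}$ and the past. Moreover,

$$
\mathbb E_k\|\Delta x\|^2\le4\kappa^2\eta^2\ell^2,\qquad \mathbb E_k\|v\|^2\le2\kappa^2\omega^2+8\kappa^4\eta^2\ell^2 .
$$

In particular, $\mathbb E_k(\|\Delta x\|^2+\|\Delta e\|^2+\|\Delta C\|^2)\lesssim\delta$.

(2) Let $\Psi:[0,\infty)\to\mathbb R$ have a $b$-Lipschitz derivative with $\Psi'(0)=0$ and $0\le\Psi'\le1$. Put $\mathbf n=\mathcal P(C)/p$, with $\mathbf n=0$ if $p=0$. Then

$$
\mathbb E_k\Psi(p_{k+1})\le\Psi(p)+\Psi'(p)\big(\omega\|e\|-\eta\langle J(x)^T\mathbf n,d\rangle\big)+\mathcal O((1+b)\delta).\tag{4}
$$

*Proof.* The statements on $\Delta x$ follow from Assumptions 2–4. For $\Delta e$, write $\tilde c=\bar c(\cdot,\xi^c_{k+1})-c$. Then

$$
v=\omega\tilde c(x_{k+1})+(1-\omega)\big(\tilde c(x_{k+1})-\tilde c(x_k)\big),
$$

and Assumptions 3 and 4 bound the two terms.

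For (2), the map $a\mapsto\Psi'(\|a\|)a/\|a\|$ is $b$-Lipschitz, since $|\Psi''|\le b$ almost everywhere and $\Psi'(s)/s\le b$. Its composition with $\mathcal P$ is the gradient of $\Psi(\|\mathcal P(\cdot)\|)$. Apply the descent lemma to this function, and use $\mathbb E_k\Delta C=-\eta J(x)d-\omega e+\mathcal O(\delta)$. ∎

**Lemma 2.** There is $A_0=A_0(\kappa,\sigma)$ with the following property. If the exponents are from (3) and

$$
A_0\eta_1^2\rho_1^2\le\omega_1,\tag{5}
$$

then every problem in $\mathfrak R$ satisfies, for all $k$,

$$
\mathbb E\ell_k^2\lesssim1,\qquad \mathbb E\phi(x_k)^2+\mathbb Ep_k^2\lesssim\rho_k^{-2},\qquad \mathbb E\|e_k\|^2\lesssim\eta_k^2/\omega_{k+1}\lesssim\rho_k^{-2}.
$$

*Proof.* Put $a_k=\rho_k^2\mathbb E\phi(x_k)^2$ and $b_k=\rho_k^2\mathbb E\|e_k\|^2$, so that $\mathbb E\ell^2\le3(1+a+b)$. For $G=J(x)^T\mathcal P(c(x))$ we have $\|d-\rho G\|\le\kappa(1+\rho\|e\|)$. Young's inequality and Assumption 5 give

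$$
2\langle G,d\rangle\ge\rho\sigma^2\phi(x)^2-2\kappa^2(1+\rho^2\|e\|^2)/\rho .
$$

By Assumption 1 and Lemma 1,

$$
\begin{aligned}
\rho^2\mathbb E\phi(x_{k+1})^2&\le(1-\sigma^2\gamma)a+2\kappa^2\gamma(1+b)+12\kappa^3\gamma^2(1+a+b),\\
\rho^2\mathbb E\|e_{k+1}\|^2&\le(1-\omega)b+2\kappa^2\omega^2\rho^2+24\kappa^4\gamma^2(1+a+b).
\end{aligned}\tag{6}
$$

We have $\rho_{k+1}^2/\rho_k^2=1+\mathcal O(1/k)$, and (5) gives $\gamma^2\le\omega/A_0$. Hence there are constants $k_0$ and $M_0$ such that, for $k\ge k_0$, we have $\gamma\le1$ and

$$
\begin{aligned}
a_{k+1}&\le(1-\tfrac12\sigma^2\gamma)a+3\kappa^2\gamma(1+b),\\
b_{k+1}&\le(1-\tfrac12\omega)b+\omega\big(M_0+25\kappa^4A_0^{-1}(1+a+b)\big).
\end{aligned}
$$

Take $B=12\kappa^2/\sigma^2$ and $A_0=100\kappa^4(B+2)$. For every $M\ge\max\{1,4M_0\}$, these inequalities preserve the bounds $a\le BM$ and $b\le M$. By (6), a large enough $M$ also covers all $k\le k_0$. This proves the first two claims.

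Lemma 1 now gives $\mathbb E\|e_{k+1}\|^2\le(1-\omega)\mathbb E\|e_k\|^2+\mathcal O(\eta^2)$, and Lemma A of the appendix gives the third. ∎

**Theorem 1.** Let the problem belong to $\mathfrak R$, and let (5) hold.

(a) With $\mathsf S_6$, $\ \mathbb ER\big(x_{\hat K},\rho_{\hat K}\mathcal P(c(x_{\hat K}))\big)\lesssim K^{-1/6}\sqrt{\log K}$.

(b) With $\mathsf S_5$, $\ \mathbb ER(x_{\hat K},\lambda_{\hat K})\lesssim K^{-1/5}\sqrt{\log K}$.

*Proof.* We put the tracked values into the merit function, so that $e_k$ no longer acts as a gradient bias. Let $V_k=f(x_k)+\rho_kH(p_k)$ and $\alpha=1/\max\{1,p\}$. Then $\rho H'(p)\mathbf n=\alpha\lambda$. By (4) and the smoothness of $f$,

$$
\mathbb E_k[f(x_{k+1})+\rho H(p_{k+1})]\le V_k-\eta\langle\nabla f+\alpha J^T\lambda,d\rangle+\omega\|\lambda\|\|e\|+\mathcal O(\rho\delta).
$$

Since $(1-\alpha)^2/\alpha\le p^2$,

$$
\langle\nabla f+\alpha J^T\lambda,d\rangle=\alpha\|d\|^2+(1-\alpha)\langle\nabla f,d\rangle\ge\tfrac12\alpha\|d\|^2-\tfrac12\kappa^2p^2 .
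$$

Lemma 2 gives $(\rho_{k+1}-\rho_k)\mathbb EH(p_{k+1})\lesssim1/(k\rho_k)$. With Assumption 2, it also gives $\mathbb EV_1-\mathbb EV_{K+1}\lesssim1$. Summing over $k$,

$$
\sum_{k\le K}\eta_k\mathbb E[\alpha_k\|d_k\|^2]\lesssim1+\sum_{k\le K}\Big(\frac{\eta_k}{\rho_k^2}+\eta_k\sqrt{\omega_{k+1}}+\rho_k\eta_k^2+\frac1{k\rho_k}\Big).
$$

For both $\mathsf S_6$ and $\mathsf S_5$, every summand on the right is $\mathcal O(1/k)$. Since $\mathbb E\alpha_k^{-1}\lesssim1$, the Cauchy–Schwarz inequality yields

$$
\mathbb E\|d_{\hat K}\|\lesssim\sqrt{\log K/(K\eta_K)} .
$$

Finally,

$$
\begin{aligned}
R(x,\lambda)&\le\|d\|+\phi(x)+\|\lambda\|(p+\|e\|),\\
R(x,\rho\mathcal P(c(x)))&\le\|d\|+\kappa\rho\|e\|+\phi(x)+\rho\phi(x)^2 .
\end{aligned}
$$

By Lemma 2, the terms after $\|d\|$ have expectation $\mathcal O(k^{-1/5})$ in the first line under $\mathsf S_5$. They have expectation $\mathcal O(k^{-1/6})$ in the second line under $\mathsf S_6$. Averaging over $k$ proves both claims. ∎

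### 2.4 Worst-case complexity under strong LICQ

In this subsection the problem belongs to $\mathfrak L$, the exponents are $\mathsf S_4$, and (5) holds. Thus $\omega\asymp\eta\asymp\rho^{-2}$. Put

$$
\mathcal N_k=\eta_k^2\ell_k^2+\eta_k\|e_k\|^2 .
$$

Then $\delta_k\lesssim\mathcal N_k$ and $\mathbb E\mathcal N_k\lesssim1/k$. Assumption 6 turns (4) into

$$
\mathbb E_k\Psi(p_{k+1})-\Psi(p)\le\Psi'(p)\big(\eta\kappa^2-\eta\sigma^2\|\lambda\|+\omega\|e\|\big)+\mathcal O((1+b)\delta).\tag{7}
$$

**Lemma 3.** For each $p_*>0$, we have $\sum_{k\le K}\eta_k\mathbb E[\ell_k\mathbf 1\{p_k\ge p_*\}]\lesssim\log K$, with a constant that also depends on $p_*$.

*Proof.* Let $\Psi(0)=0$, and let $\Psi'$ be zero on $[0,p_*/2]$, one on $[p_*,\infty)$, and affine in between. For large $k$, $\Psi'(p)>0$ implies $\kappa^2-\sigma^2\|\lambda\|\le-\sigma^2\ell/2$. Also $\Psi'(p)\le p/p_*$, and $\omega\mathbb E[p\|e\|]\lesssim1/k$ by Lemma 2. Take expectations in (7), sum, and use $\Psi\ge0$. ∎

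We now absorb the tracking error into the iterate. Define

$$
J^\dagger=J^T(JJ^T)^{-1},\qquad T(e)=\frac{e}{\sqrt{1+\|e\|^2}},\qquad \tau_k=T(e_k),\qquad z_k=x_k+J^\dagger(x_k)\tau_k .
$$

The map $J^\dagger$ is bounded and Lipschitz. Put $\Lambda=\kappa/\sigma$ and

$$
h_k(s)=\max_{0\le a\le\Lambda}\Big(as-\frac{a^2}{2\rho_k}\Big),\qquad F_k=f+h_k\circ\phi .
$$

This is the quadratic merit function with its multiplier capped at norm $\Lambda$. It is $C^1$, $\kappa(1+\Lambda)$-Lipschitz and $\kappa(1+\Lambda)$-weakly convex. It satisfies

$$
F_k\ge f(x_1)-\mathcal O(1),\qquad F_{k+1}-F_k\le\tfrac12\Lambda^2(\rho_k^{-1}-\rho_{k+1}^{-1}).\tag{8}
$$

**Lemma 4.** Let $\bar\mu\ge\mu_0:=2\kappa(1+\Lambda)$, and let $\hat z$ be the unique minimizer of $F_k+\frac{\bar\mu}2\|\cdot-z_k\|^2$. Put $r=z_k-\hat z$ and $Q=\|r\|^2+\|\tau_k\|^2$. Then $\|r\|\le1$, $Q\le2$, and

$$
\langle r,d_k\rangle\ge\bar\mu\|r\|^2-A_1\ell_kQ,
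$$

where $A_1$ depends only on $\kappa$ and $\sigma$.

*Proof.* Optimality gives

$$
\bar\mu r=\nabla f(\hat z)+J(\hat z)^T\nu,\tag{9}
$$

where $\nu$ is the nonnegative multiple of $\mathcal P(c(\hat z))$ with norm $\min\{\rho\phi(\hat z),\Lambda\}$. Thus $\bar\mu\|r\|\le\kappa(1+\Lambda)$ and $\|r\|\le1$. If $\|e\|>1$, then $Q\ge1/2$, and the claim follows from $\|d\|\le\kappa\ell$.

Suppose $\|e\|\le1$. Then $\|\tau-e\|\le\|\tau\|^2$. Since $\|x-\hat z\|\lesssim\sqrt Q$,

$$
J(x)r=J(x)(x-\hat z)+\tau=C-c(\hat z)+\mathcal O(Q).\tag{10}
$$

The same expansion holds for $J(\hat z)r$. Combining with (9),

$$
\langle r,d\rangle-\bar\mu\|r\|^2=\langle\lambda-\nu,C-c(\hat z)\rangle+\mathcal O(\ell Q).
$$

For $\nu'\in\mathcal D$ we have $\langle\nu',a\rangle\le\|\nu'\|\|\mathcal P(a)\|$, with equality when $\nu'$ is a nonnegative multiple of $\mathcal P(a)$. Hence

$$
\langle\lambda-\nu,C-c(\hat z)\rangle\ge(\rho p-\|\nu\|)(p-\phi(\hat z)).
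$$

The right side is negative only if $\|\nu\|=\Lambda<\rho p<\rho\phi(\hat z)$. In that case $\|J(\hat z)^T\nu\|\ge\kappa\ge\|\nabla f(\hat z)\|$, so (9) gives $\langle\nu,J(\hat z)r\rangle\ge0$. By (10),

$$
\Lambda(p-\phi(\hat z))\ge\langle\nu,C-c(\hat z)\rangle\ge-\mathcal O(Q).
$$

The product is therefore at least $-\mathcal O(\ell Q)$ in all cases. ∎

**Theorem 2.** Let the problem belong to $\mathfrak L$, use $\mathsf S_4$, and let (5) hold. There are random $\nu_k\in\mathcal D$ with $\|\nu_k\|\le\kappa/\sigma$ such that

$$
\mathbb ER(x_{\hat K},\nu_{\hat K})\lesssim K^{-1/4}\sqrt{\log K}.
$$

*Proof.* No fixed $\bar\mu$ absorbs the term $\ell Q$ in Lemma 4, because $\ell$ is unbounded. We use a weight that decreases in expectation when $\ell$ is large. For constants $A\ge1$ and $\mu\ge\mu_0$ chosen below, define

$$
\Psi_k(s)=\sqrt{s^2+\rho_k^{-2}},\qquad w_k=1+\min\{1,A\Psi_k(p_k)\},
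$$

$$
V_k=\min_{y}\Big\{F_k(y)+\frac{\mu w_k}{2}\big(\|z_k-y\|^2+\|\tau_k\|^2\big)\Big\}.
$$

Let $\hat z,r,Q,\nu$ be as in Lemma 4 and its proof, with $\bar\mu=\mu w_k$. Put

$$
Q'=\|z_{k+1}-\hat z\|^2+\|\tau_{k+1}\|^2,\qquad w'=1+\min\{1,A\Psi_k(p_{k+1})\}\ge w_{k+1}.
$$

Using $\hat z$ as a trial point for $V_{k+1}$ gives

$$
V_{k+1}-V_k\le\tfrac12\Lambda^2(\rho_k^{-1}-\rho_{k+1}^{-1})+\tfrac12\mu\,(w'Q'-wQ).\tag{11}
$$

We bound the three terms in

$$
w'Q'-wQ=w(Q'-Q)+(w'-w)Q+(w'-w)(Q'-Q).
$$

The constants $A_2$ and $A_3$ below do not depend on $A$ or $\mu$.

*First term.* The first two derivatives of $T$ are bounded, and $\|DT(e)e\|\le\|\tau\|$. We have

$$
\begin{aligned}
\Delta\tau&=DT(e)(-\omega e+v)+\mathcal O(\|\Delta e\|^2),\\
\Delta z&=\Delta x+\big(J^\dagger(x_{k+1})-J^\dagger(x_k)\big)\tau+J^\dagger(x_{k+1})\Delta\tau .
\end{aligned}
$$

Since $v$ has mean zero given $x_{k+1}$ and the past, Lemma 1 yields

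$$
\|\mathbb E_k\Delta z+\eta d\|+\|\mathbb E_k\Delta\tau\|\lesssim\eta\ell\|\tau\|+\mathcal N,\qquad \mathbb E_k(\|\Delta z\|^2+\|\Delta\tau\|^2)\lesssim\mathcal N .
$$

Expand $Q'$, apply Lemma 4, and use $1\le w\le2$. This gives

$$
w\,\mathbb E_k(Q'-Q)\le-2\mu\eta\|r\|^2+A_2\eta\ell Q+\mathcal O(\mathcal N).\tag{12}
$$

*Second term.* On the event $\mathcal B_k=\{A\Psi_k(p_k)\ge1\}$ we have $w'\le w$. Off this event, $\ell\le\sqrt2\rho/A$. Since $\eta\rho^2$ is constant, it follows there that

$$
(1+\rho)\delta\lesssim\eta\ell/A+\mathcal N .
$$

Also $\Psi_k'(p)\|\lambda\|\ge\ell-2$ and $\omega\|e\|\lesssim\eta+\mathcal N$. Thus (7), with $b=\rho$, gives off $\mathcal B_k$

$$
\mathbb E_k(w'-w)\le-A\sigma^2\eta\ell+A_3\eta(A+\ell)+\mathcal O(A\mathcal N).\tag{13}
$$

Fix $A\ge(A_2+A_3)/\sigma^2$, and then fix $\mu\ge\max\{\mu_0,AA_3\}$.

*Third term.* We have $|w'-w|\le\min\{1,A\|\Delta C\|\}$ and

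$$
|Q'-Q|\le2\|\Delta z\|+2\|\Delta\tau\|+\|\Delta z\|^2+\|\Delta\tau\|^2 .
$$

The product therefore has conditional expectation $\mathcal O(\mathcal N)$.

*Conclusion.* Off $\mathcal B_k$, (13) cancels the term $A_2\eta\ell Q$ in (12). Since $Q\le2$ and $\eta\|\tau\|^2\le\mathcal N$, we obtain

$$
\mathbb E_k(w'Q'-wQ)\le-\mu\eta\|r\|^2+2A_2\eta\ell\,\mathbf 1_{\mathcal B_k}+\mathcal O(\mathcal N).
$$

Once $\rho_k\ge2A$, the event $\mathcal B_k$ implies $p_k\ge1/(2A)$, so Lemma 3 applies. Moreover $V_1\le F_1(z_1)+\mu\le f(x_1)+\mathcal O(1)$. Summing (11) and using (8),

$$
\sum_{k\le K}\eta_k\mathbb E\|r_k\|^2\lesssim\log K .
$$

Finally, use (9), the bound $\sum_i|\nu_ic_i(\hat z)|\le\Lambda\phi(\hat z)$, and $\|x-\hat z\|\lesssim\|r\|+\|e\|$. They give

$$
R(x_k,\nu_k)\lesssim\|r_k\|+\|e_k\|+\phi(x_k).
$$

Average over $k$ and apply Lemma 2. ∎

**Remark 2.** A multiplier of the same quality can be computed afterwards. Replace $\nabla f$, $J$ and $c$ at $x_{\hat K}$ by averages of $N$ fresh samples. Then minimize the resulting convex residual over $\{\lambda\in\mathcal D:\|\lambda\|\le\kappa/\sigma\}$. The expected uniform error on this set is $\mathcal O(\sqrt{m/N})$, so $N=\lceil m\sqrt K\rceil$ suffices.

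### 2.5 Lower bounds for every schedule

Fix an arbitrary schedule (2). All statements in this subsection hold for sufficiently large $K$. The problems may depend on $K$, and they all start at the origin.

We first describe how to make one constraint *noisy*. Append a scalar variable $y$ on which $f$ and $c$ do not depend. Add $\xi^fy$ to the objective sample, where $\xi^f$ is a uniform random sign. Let $Y$ be the finite set of all sums $\sum_{j<k}\pm\eta_j$ with $k\le K$.

Choose a $C^1$ function $\psi$ with $0\le\psi'\le2$ such that $\psi(y)=y$ and $\psi'(y)=0$ on $Y$. Between consecutive points $y'<y''$ of $Y$, one can take

$$
\psi'(y)=1-\cos\frac{2\pi(y-y')}{y''-y'} .
$$

Put $g=(\cos\psi,\sin\psi)$, and add $\langle\xi^c,g(y)\rangle$ to the sample of the chosen constraint, where $\xi^c\sim N(0,I_2)$. The other constraints are sampled exactly.

Every problem below has affine constraints with $\|J\|\le2$, and an objective with $\|\nabla f\|\le2$ and a $1$-Lipschitz gradient. Assumptions 1–4 then follow directly from the formulas, with $\kappa=4$.

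**Lemma 5.** Suppose $0<r_\eta<1$.

(1) Up to iteration $K$, all Jacobian samples are exact, and only the noisy constraint has a tracking error. This scalar error satisfies

$$
e_1=\zeta_1,\qquad e_{k+1}=(1-\omega_{k+1})e_k+s_k\zeta_{k+1}.
$$

Here the $\zeta_k$ are independent standard normal variables, and the $s_k>0$ are deterministic with $s_k\asymp\omega_{k+1}+\eta_k$.

(2) Fix $k\in[3K/4,K]$. Let $N=2\lfloor1/(16\eta_K)\rfloor$, let $\mathcal W=\{k-N,\dots,k-1\}$, and let $\mathcal W'$ be its second half. Put $Z=N^{-1/2}\sum_{j\in\mathcal W}\zeta_j$. Let $\partial$ denote differentiation in $Z$, with the orthogonal part of $(\zeta_j)$ held fixed. Then $\partial e_j=0$ before $\mathcal W$, and

$$
0\le\partial e_j\lesssim\sqrt{\eta_K}\ \text{ on }\mathcal W,\qquad \partial e_j\gtrsim\sqrt{\eta_K}\ \text{ on }\mathcal W',\qquad \sum_{j\in\mathcal W}\eta_j\le\tfrac14 .
$$

*Proof.* Since $g'$ vanishes on $Y$, induction gives $y_{k+1}=y_k\pm\eta_k$ and shows that the Jacobian samples are exact. The innovation of $e_{k+1}$ is

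$$
\langle\xi^c_{k+1},\,g(y_{k+1})-(1-\omega_{k+1})g(y_k)\rangle .
$$

Conditionally on all the signs, these innovations are independent centered normal variables with variances

$$
s_k^2=\omega_{k+1}^2+2(1-\omega_{k+1})(1-\cos\eta_k).
$$

The variances do not depend on the signs, which proves (1).

Since $N=o(K)$, all parameters on $\mathcal W$ are comparable to their values at $K$, and $\eta_j\le2\eta_K$ there. For the $i$th index $j$ of $\mathcal W$, summing a geometric series gives

$$
\partial e_j\asymp N^{-1/2}(\omega_K+\eta_K)\min\{i,1/\omega_K\}.
$$

Part (2) follows because $N\asymp1/\eta_K$. ∎

Define $t_1^0=0$ and $t^0_{k+1}=(1-\gamma_k)t_k^0+\eta_k$. If $r_\eta<1$ and $\lim\gamma_k\le\frac12$, then $\gamma_k\le\frac12$ eventually, and Lemma A gives $t_k^0\asymp1/\rho_k$ for large $k$.

**Lemma 6.** Each of the following holds for some problem in $\mathfrak L$ and all $k\in[3K/4,K]$.

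(1) $\inf_\lambda R_0(x_k,\lambda)\ge(1+\sum_{j\le K}\eta_j)^{-1/2}$.

(2) If $r_\eta=0$ or $\lim\gamma_k>\frac12$, then $\mathbb E\phi(x_k)\gtrsim1$.

(3) If $0<r_\eta<1$ and $\lim\gamma_k\le\frac12$, then

$$
\begin{gathered}
\mathbb E\phi(x_k)\gtrsim\rho_K^{-1}+\sqrt{\eta_K},\qquad \mathbb ER_0(x_k,\lambda_k)\gtrsim\sqrt{\eta_K\rho_K},\\
\mathbb ER_0\big(x_k,\rho_k\mathcal P(c(x_k))\big)\gtrsim\rho_K\sqrt{\eta_K}.
\end{gathered}
$$

*Proof.* (1) Put $S=\sum_{j\le K}\eta_j$ and $a=(1+S)^{-1/2}$. Use variables $(t,u)$, the constraint $t=0$, and no noise. Let $f$ depend on $u$ only, with $f'(u)=-a$ for $u\le aS$ and $f'(u)=\min\{0,u-aS-a\}$ otherwise. Then $f(0)-\inf f\le1$, and every iterate has $u_k\le aS$.

(2) Take $f=0$, the exact constraint $2t=0$, and standard normal noise in the objective gradient. Then $t_k$ is normal, with

$$
\operatorname{Var}t_{k+1}=(1-4\gamma_k)^2\operatorname{Var}t_k+\eta_k^2 .
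$$

In either case this variance stays bounded away from zero.

(3) Take $f=t$ and the noisy constraint $t=0$. Add independent standard normal noise $\zeta_k'$ to the $t$-component of the objective gradient. Then

$$
t_{k+1}=(1-\gamma_k)t_k-\eta_k(1+\zeta'_k)-\gamma_ke_k .
$$

The pair $(t_k,e_k)$ is Gaussian, and $\mathbb Et_k=-t_k^0$. By Lemma 5,

$$
\sqrt{\operatorname{Var}t_k}\ge|\partial t_k|\gtrsim\sqrt{\eta_K}\Big(1-\prod_{j\in\mathcal W'}(1-\gamma_j)\Big)\gtrsim\sqrt{\eta_K}.
$$

By Lemma A, the variables $\zeta_j'$ alone contribute $\asymp\eta_K/\rho_K$ to $\operatorname{Var}(t_k+e_k)$. Every normal variable $X$ has $\mathbb E|X|\gtrsim|\mathbb EX|+\sqrt{\operatorname{Var}X}$. Apply this to $t_k$, to $1+\rho_k(t_k+e_k)$, and to $1+\rho_kt_k$. ∎

**Lemma 7.** Suppose $\lim\gamma_k\le\frac12$, $r_\rho\ge\frac15$ and $r_\eta\le\frac35$. There is a problem in $\mathfrak R$ with a convex objective, at most four variables and at most three affine constraints, such that

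$$
\mathbb E\inf_{\lambda\in\mathbb R^m}R_0(x_k,\lambda)\gtrsim K^{-1/5}\qquad\text{for all }k\in[3K/4,K].
$$

*Proof.* The hypotheses give $r_\eta\ge r_\rho>0$, so Lemma 5 applies. Let $\varsigma_k^2=\operatorname{Var}e_k$.

If $r_\omega\le-1$, the innovations between $k/2$ and $k$ give $\varsigma_k^2\gtrsim k\eta_k^2\gtrsim k^{-1/5}$. If $r_\omega>-1$, Lemma A shows that $\varsigma_k$ is comparable to a power of $k$. So one of the following two cases holds.

**Case 1: $\varsigma_k\gtrsim k^{-1/5}$.** Take $f=0$, the exact constraint $t=0$, and the noisy constraint $t\le0$. Assumption 5 holds with $\sigma=1$, and

$$
t_{k+1}=(1-\gamma_k)t_k-\gamma_k(t_k+e_k)_+ .
$$

For large $k$ we have $(t_{k+1})_+\le(1-\gamma_k)(t_k)_+$. Hence $\mathbb E(t_k)_+$ decays faster than any power of $k$. Since $(t+e)_+\ge e_+-t_-$,

$$
\mathbb E(t_{k+1})_-\ge(1-2\gamma_k)\mathbb E(t_k)_-+\gamma_k\varsigma_k/\sqrt{2\pi}-\mathbb E(t_k)_+ .
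$$

Lemma A gives $\mathbb E\phi(x_k)\gtrsim k^{-1/5}$.

**Case 2: $\varsigma_k\asymp k^{-r_e}$ with $r_e>\frac15$.** Let $\theta\in(0,\frac12]$ be a small constant. The hidden constants do not depend on $\theta$ until it is fixed in Step 3. Put $a=\min\{1,1/\eta_1\}$ and $\beta=\theta K^{1/10}/\rho_K$. Then $\rho_K\beta^2\lesssim\theta^2$ and $\beta\lesssim K^{-1/10}$. Consider

$$
\begin{aligned}
\min\ &-t+aH(u)+\tfrac a2H(\tilde u)\\
\text{s.t. }&\ t=0,\qquad u+\tilde u\le0,\qquad \theta t+\beta(u+\tilde u)\le0 .
\end{aligned}\tag{14}
$$

The third constraint is redundant, and we make it the noisy one.

To check Assumption 5, put $U=(u+\tilde u)_+$. The vector $(t,U/2,U/2,0)$ has norm at most $\phi$. Its inner product with $J^T\mathcal P(c)$ is

$$
t^2+U^2+(c_3)_+(\theta t+\beta U)\ge\phi^2 .
$$

Thus Assumption 5 holds with $\sigma=1$.

All rows of $J$ are orthogonal to $(0,-1,1,0)$. Therefore, when $|u|,|\tilde u|\le1$,

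$$
\inf_\lambda R_0(x,\lambda)\ge a|S|/\sqrt2,\qquad\text{where } S:=\tilde u/2-u.\tag{15}
$$

In Steps 1–3 we replace $H(s)$ by $s^2/2$. Step 4 undoes this replacement.

*Step 1: the feedback is weak.* Let $\pi_j\ge0$ be the third component of $\lambda_j$. By induction $u_j,\tilde u_j\le0$, so the second constraint exerts no force, and

$$
\begin{aligned}
t_{j+1}&=(1-\gamma_j)t_j+\eta_j(1-\theta\pi_j),\\
u_{j+1}&=(1-a\eta_j)u_j-\beta\eta_j\pi_j,\\
\tilde u_{j+1}&=(1-\tfrac a2\eta_j)\tilde u_j-\beta\eta_j\pi_j .
\end{aligned}
$$

Solving these recursions gives

$$
\pi_j=\Big(\theta\rho_jt_j^0+\rho_je_j-\sum_{i<j}L_{ji}\pi_i\Big)_+ ,\tag{16}
$$

where, with products over $i<l<j$,

$$
L_{ji}=\rho_j\eta_i\Big(\theta^2\prod(1-\gamma_l)+\beta^2\prod(1-a\eta_l)+\beta^2\prod(1-\tfrac a2\eta_l)\Big).
$$

Lemma A gives $\sum_i\eta_i\prod|1-\gamma_l|\lesssim1/\rho_j$. The other two sums telescope and total at most $3/a$. Hence $\sum_i|L_{ji}|\lesssim\theta^2$ for $j\le K$. Take $\theta$ small enough that this sum is at most $\frac12$.

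Put $\Gamma=1+\rho_K\varsigma_K$. Since $\rho_j\varsigma_j$ is comparable to a power of $j$, it is $\mathcal O(\Gamma)$ for $j\le K$. From (16),

$$
\max_{j\le K}(\mathbb E\pi_j^2)^{1/2}\lesssim\Gamma,\qquad \max_{j\le K}\pi_j\lesssim1+\max_{j\le K}\rho_j|e_j| .\tag{17}
$$

*Step 2: the redundant constraint is often active.* Let $\chi_j=\mathbf 1\{\pi_j>0\}$. For $j\in\mathcal W$ we have $\theta\rho_jt_j^0+\rho_j\varsigma_j\gtrsim\theta\Gamma$. The sum in (16) has expected absolute value $\mathcal O(\theta^2\Gamma)$. By Markov's inequality, for small $\theta$,

$$
\mathbb P(\chi_j=1)\ge\mathbb P(e_j\ge\varsigma_j)-\mathcal O(\theta)\ge0.15 .
$$

Since $\mathbb P(|Z|>2)<0.05$, it follows that

$$
\mathbb P(\chi_j=1,\ |Z|\le2)\ge0.1 .\tag{18}
$$

*Step 3: the iterate responds to the noise.* Each $\pi_j$ is a continuous piecewise affine function of $Z$. Almost everywhere,

$$
\partial\pi_j=\chi_j\Big(\rho_j\partial e_j-\sum_{i<j}L_{ji}\,\partial\pi_i\Big).
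$$

By Lemma 5 and Step 1, $\partial\pi_j$ vanishes before $\mathcal W$ and is $\mathcal O(\rho_K\sqrt{\eta_K})$ on $\mathcal W$. Substituting this bound back,

$$
\partial\pi_j\ge\chi_j\rho_j\partial e_j-\mathcal O(\theta^2\rho_K\sqrt{\eta_K}).
$$

Next, with products over $j<l<k$,

$$
S_k=\beta\sum_{j<k}\eta_j\pi_j\Big(\prod(1-a\eta_l)-\tfrac12\prod(1-\tfrac a2\eta_l)\Big).
$$

For $j\in\mathcal W$ the bracket lies in $[\frac14,1]$, because $\sum_{\mathcal W}\eta_l\le\frac14$. Let $\bar\chi$ be the average of $\chi_j$ over $\mathcal W'$. Then there are constants $B_1,B_2>0$ such that

$$
\partial S_k\ge\beta\rho_K\sqrt{\eta_K}\,(B_1\bar\chi-B_2\theta^2).
$$

Let $\mathcal M(s)=e^{s^2/2}\int_s^\infty e^{-z^2/2}\,dz$, which is positive and decreasing. Integration by parts in $Z$, followed by (18), gives

$$
\begin{aligned}
\mathbb E|S_k|&\ge\mathbb E[S_k\operatorname{sign}Z]=\mathbb E[\mathcal M(|Z|)\,\partial S_k]\\
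&\ge\beta\rho_K\sqrt{\eta_K}\,\big(0.1B_1\mathcal M(2)-B_2\mathcal M(0)\theta^2\big).
\end{aligned}
$$

Fix $\theta$ small enough that the last factor is positive. Then

$$
\mathbb E|S_k|\gtrsim K^{1/10}\sqrt{\eta_K}\gtrsim K^{-1/5}.\tag{19}
$$

*Step 4: return to the Huber objective.* We have $|u_j|,|\tilde u_j|\le(2\beta/a)\max_i\pi_i$ and $\beta\Gamma\lesssim K^{-1/10}$. By (17) and the Gaussian tail bound, all $|u_j|,|\tilde u_j|$ with $j\le K$ are at most one, except on an event of probability at most $2K\exp(-\Omega(K^{1/5}))$.

Off that event, the trajectory is also the trajectory for (14). Since $\mathbb ES_k^2\lesssim1$ by (17), the exceptional event contributes $o(K^{-1/5})$ to (19). The claim follows from (15). ∎

**Theorem 3.** For every schedule (2) and all sufficiently large $K$, Algorithm 1 satisfies

$$
\begin{aligned}
&\text{(a)}\quad \sup_{\mathfrak L}\ \mathbb ER_0\big(x_{\hat K},\rho_{\hat K}\mathcal P(c(x_{\hat K}))\big)\gtrsim K^{-1/6},\\
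&\text{(b)}\quad \sup_{\mathfrak L}\ \mathbb ER_0(x_{\hat K},\lambda_{\hat K})\gtrsim K^{-1/5},\\
&\text{(c)}\quad \sup_{\mathfrak R}\ \mathbb E\inf_{\lambda\in\mathbb R^m}R_0(x_{\hat K},\lambda)\gtrsim K^{-1/5},\\
&\text{(d)}\quad \sup_{\mathfrak L}\ \mathbb E\inf_{\lambda\in\mathbb R^m}R_0(x_{\hat K},\lambda)\gtrsim K^{-1/4}.
\end{aligned}
$$

Together with Theorems 1 and 2, this proves every entry of Table 1.

*Proof.* Write the desired bound as $K^{-1/q}$. It suffices to prove it for each $k\in[3K/4,K]$. Consider the following cases in order.

- If $r_\eta\ge1-2/q$, use Lemma 6(1).
- If $r_\eta=0$ or $\lim\gamma_k>\frac12$, use Lemma 6(2).
- If $r_\rho\le1/q$, use the bound $\mathbb E\phi(x_k)\gtrsim\rho_K^{-1}$ of Lemma 6(3).

In the remaining case, $\eta_K\gtrsim K^{-1+2/q}$ and $\rho_K\gtrsim K^{1/q}$. Lemma 6(3) then gives (a), (b) and (d), and Lemma 7 gives (c). ∎

**Remark 3.** Deleting the third constraint of (14) leaves the feasible set unchanged and restores Assumption 6. With that constraint present, the exponents $\mathsf S_4$ fall under Case 2, and (19) gives a residual $\gtrsim K^{-3/20}$. So the exponents that are best on $\mathfrak L$ are worse on $\mathfrak R$ than the original exponents $\mathsf S_6$.

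**Remark 4.** Condition (5) involves $\kappa$ and $\sigma$, whereas the $\tilde{\mathcal O}(\epsilon^{-6})$ bound of [2] needs no such restriction. Theorem 3 does not cover adaptive parameters or parameters tuned to $K$. A factor $\sqrt{\log K}$ remains between the upper and lower bounds.

## A A scalar recursion

The following is a form of Chung's lemma [13].

**Lemma A.** For large $k$, let $\alpha_k\le1$, $\alpha_k\asymp k^{-s}$ with $0\le s<1$, and $\beta_k\asymp k^{-q}$. If $z_{k+1}\le(1-\alpha_k)z_k+\beta_k$ for large $k$, then $z_k\lesssim k^{s-q}$. If the reverse inequality holds for large $k$, then $z_k\gtrsim k^{s-q}$ for large $k$.

*Proof.* Put $\bar z_k=Mk^{s-q}$. For large $k$,

$$
\bar z_{k+1}-(1-\alpha_k)\bar z_k=\bar z_k(\alpha_k+\mathcal O(1/k))\asymp Mk^{-q}.
$$

This is at least $\beta_k$ if $M$ is large, and at most $\beta_k$ if $M>0$ is small. Accordingly, $z_k-\bar z_k$ in the first case, and $\bar z_k-z_k$ in the second, is at most a constant times $\prod_{k_0\le j<k}(1-\alpha_j)$ for some fixed $k_0$. That product decays faster than any power of $k$. ∎
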